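# Plug-in martingales: a short proof of the growth-rate theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Exchangeability of a stream of examples can be tested on-line by betting against its conformal p-values. The plug-in martingale of Fedorova, Gammerman, Nouretdinov and Vovk bets with an estimate of the density of these p-values. Their main theorem says that, for stable p-values and consistent estimates, it asymptotically grows at least as fast as any martingale with a fixed positive continuous betting function. We derive this theorem by averaging one elementary inequality along the sequence. The proof needs no information-theoretic lemma, uses stability for a single function, and allows the fixed betting function to vanish.

## 1. Introduction

Many guarantees in machine learning hold only for exchangeable data, so it is useful to monitor this assumption as the examples arrive. Conformal testing does so in two stages. Each example is first converted into a p-value. A gambler then bets against the p-values being independent and uniform, and the gambler's capital serves as evidence against exchangeability.

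The gambler can fix a betting function in advance or learn one from past p-values. Fedorova et al. (2012, Theorem 2) showed that, under two regularity assumptions, learning costs nothing in asymptotic growth rate. This paper gives a simpler proof of their theorem.

### 1.1 Related work

On-line testing by exchangeability martingales was introduced by Vovk et al. (2003). The plug-in martingale, and the assumptions used below, are due to Fedorova et al. (2012). Their proof starts from the non-negativity of the Kullback–Leibler divergence, quoted from Kullback (1959). It carries this inequality from the limiting distribution to the empirical distributions, and then from the limiting density to its estimates. We know of no other published proof of their theorem.

Later studies treat related questions under different assumptions. Hore et al. (2026) obtain risk and pathwise regret bounds for particular estimators of monotone densities. Flynn et al. (2027) study the growth rates of mixture and Bayesian plug-in supermartingales under i.i.d. alternatives.

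Both ideas in our proof are classical. The first is to divide a competitor's return by the log-optimal return of Kelly (1956) and Breiman (1961), which gives a ratio with mean at most one. This is the *numeraire property*; see Bell and Cover (1980), Algoet and Cover (1988) and, for hypothesis testing, Larsson et al. (2025). The second is the bound $\log x\le x-1$, which also underlies the textbook proof that the divergence is non-negative.

### 1.2 This paper

Our contribution is to apply these ideas at each observed p-value, before any limit is taken. The comparison then becomes linear in the competing betting function, and the limiting density cancels. The only integral left is the one that equals 1 by the definition of a betting function.

Section 2 recalls the testing framework. Section 3 states and proves the theorem and compares the proof with the earlier one. Section 4 gives examples showing why its conditions are needed, and Section 5 concludes.

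## 2. Exchangeability martingales

This section is background, and the proof does not depend on it.

### 2.1 Martingales for testing

A random sequence of examples $z_1,z_2,\ldots$ is *exchangeable* if permuting finitely many of them leaves its distribution unchanged. An *exchangeability martingale* is a non-negative process $S_0=1,S_1,S_2,\ldots$ that is a martingale, in its own filtration, whenever the examples are exchangeable. In that case it reaches a level $C\ge1$ with probability at most $1/C$ (Ville, 1939).

### 2.2 On-line calculation of p-values

At step $n$ a fixed measurable nonconformity measure gives each $z_j$, $j\le n$, a score $\alpha_j$ that depends only on $z_j$ and the multiset of the first $n$ examples. One then sets

$$
p_n=\frac{\#\{j\le n:\alpha_j>\alpha_n\}+\theta_n\,\#\{j\le n:\alpha_j=\alpha_n\}}{n},
$$

where the $\theta_n$ are uniform on $[0,1]$ and independent of each other and of the examples. For exchangeable examples these p-values are independent and uniform on $[0,1]$ (Vovk et al., 2003, Theorem 1).

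## 3. Martingales based on p-values

### 3.1 Previous results: fixed and plug-in betting functions

A *betting function* is a function $f:[0,1]\to[0,\infty)$ with

$$
\int_0^1 f(p)\,dp=1. \tag{1}
$$

If each betting function $f_i$ is chosen measurably from $p_1,\ldots,p_{i-1}$, then

$$
S_n=\prod_{i=1}^n f_i(p_i)
$$

is an exchangeability martingale. A fixed strategy uses the same function at every step. The *plug-in martingale* takes $f_i$ to be a density estimate computed from the earlier p-values.

### 3.2 New proof for the plug-in martingale

#### 3.2.1 Assumptions

From now on $p_1,p_2,\ldots\in[0,1]$ and $f_1,f_2,\ldots:[0,1]\to[0,\infty)$ are deterministic sequences. Logarithms are natural, and $\log0=-\infty$.

The sequence $(p_i)$ is *stable* if its empirical distributions converge weakly to a distribution on $[0,1]$ with a positive continuous density $\rho$. By the definition of weak convergence, this means that

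$$
\frac1n\sum_{i=1}^n g(p_i)\longrightarrow\int_0^1 g(p)\rho(p)\,dp
\qquad\text{for every continuous } g:[0,1]\to\mathbb R. \tag{2}
$$

(Viewing the distributions as measures on $\mathbb R$ changes nothing, since every such $g$ has a bounded continuous extension.)

The sequence $(f_i)$ is *consistent* for $(p_i)$ if $\log f_i\to\log\rho$ uniformly on $[0,1]$.

As in Fedorova et al. (2012), the martingale is assumed never to reach zero, so that $f_i(p_i)>0$ for all $i$.

#### 3.2.2 Growth rate of plug-in martingale

The following is Theorem 2 of Fedorova et al. (2012), without their requirement that $f$ be positive.

**Theorem 1.** *Let $(p_i)$ be stable and let $(f_i)$ be consistent for it, with $f_i(p_i)>0$ for all $i$. Then every continuous betting function $f$ satisfies*

$$
\liminf_{n\to\infty}\left(\frac1n\sum_{i=1}^n\log f_i(p_i)-\frac1n\sum_{i=1}^n\log f(p_i)\right)\ge0. \tag{3}
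$$

The two averages in (3) are the logarithmic growth rates of the plug-in martingale and of its competitor. To compare them, we measure both payoffs at step $i$ in units of $\rho(p_i)$. In these units the plug-in payoffs tend to 1, and the competitor's payoffs average to 1.

*Proof of Theorem 1.* The inequality $\log x\le x-1$ at $x=f(p_i)/\rho(p_i)$ gives

$$
\log f_i(p_i)-\log f(p_i)\;\ge\;\log\frac{f_i(p_i)}{\rho(p_i)}+\left(1-\frac{f(p_i)}{\rho(p_i)}\right). \tag{4}
$$

Average (4) over $i=1,\ldots,n$ and let $n\to\infty$. The first term on the right tends to 0 by consistency, and hence so does its average. By (2) with $g=f/\rho$, the average of the second term tends to $1-\int_0^1f(p)\,dp=0$. ∎

#### 3.2.3 Comparison with the previous proof

Beyond the definitions, the proof uses two facts from calculus.

- We have $\log x\le x-1$ for $x\ge0$, because $x-1-\log x$ has its minimum at $x=1$.
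- If real numbers $a_i$ tend to 0, so do their averages. Indeed, the $n$th average is at most $\frac1n\sum_{i\le m}|a_i|+\sup_{i>m}|a_i|$ in absolute value, and we can let $n$ and then $m$ tend to infinity.

The original proof rests on a quoted integral inequality, $\int\rho\log\rho\ge\int\rho\log f$. It approximates the two sides separately, bounds the estimation error over all steps and all points, and reaches a contradiction by tracking two tolerances and four thresholds. None of these steps occurs above.

One can shorten the original argument by showing directly that the difference in (3) tends to the divergence $\int\rho\log(\rho/f)$. This identifies the limit, which the theorem does not ask for, but a separate argument is still needed for its sign. It also applies (2) to $\log(\rho/f)$, and so requires $f$ to be bounded away from zero. With (4), no logarithm is integrated and there is no sign left to determine.

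## 4. Examples

The printed statement in Fedorova et al. (2012) leaves two conditions implicit, although its proof uses both. We check that it is false without either, so stating them loses no strength. We then look at continuity. In this section $(q_i)$ is any equidistributed sequence in $(0,1)$, such as the fractional parts of $i\sqrt2$. It is stable with $\rho=1$.

### 4.1 Normalisation and positive capital

Condition (1) for $f$ enters the original proof through its Lemma 1. Without it we could take $p_i=q_i$, $f_i=1$ and $f=2$, and the difference in (3) would be $-\log2$ for every $n$.

Positivity of the $f_i$ is adopted in the discussion following the original statement. Without it we could take $p_i=q_i$ and $f=f_2=f_3=\cdots=1$, and let $f_1$ be a betting function vanishing at $p_1$. Consistency would hold, but the difference in (3) would always be $-\infty$.

### 4.2 Power martingales

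The power betting functions $f(p)=\varepsilon p^{\varepsilon-1}$, $0<\varepsilon<1$, of Vovk et al. (2003) are unbounded near 0. Neither the original theorem nor Theorem 1 covers them, and (3) can fail for them.

To see this, let $p_i=e^{-i^2}$ when $i$ is a perfect square and $p_i=q_i$ otherwise. At most $\sqrt n$ of the first $n$ terms have been changed, so $(p_i)$ is stable with $\rho=1$, and $f_i=1$ is consistent for it. When $n$ is a perfect square,

$$
\frac1n\sum_{i=1}^n\log f(p_i)\ge\log\varepsilon+(1-\varepsilon)n .
$$

The lower limit in (3) is therefore $-\infty$. Thus continuity on $[0,1]$ cannot be weakened to continuity on $(0,1]$.

## 5. Discussion and conclusions

The growth-rate theorem for plug-in martingales follows by averaging the pointwise inequality (4). Consistency controls one term on its right-hand side, and stability controls the other.

**Remark.** The proof uses little of either assumption. Consistency can be replaced by the one-sided condition

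$$
\liminf_{n\to\infty}\frac1n\sum_{i=1}^n\log\frac{f_i(p_i)}{\rho(p_i)}\ge0,
$$

which concerns only the observed p-values. The convergence (2) is needed only for $g=f/\rho$. The functions $f_i$ need not be continuous or normalised, and $\int_0^1 f\le1$ suffices in place of (1).

Like the original theorem, Theorem 1 takes consistency as a hypothesis. Whether a particular density estimator is consistent for a given stable sequence is a separate question.

## References

Algoet, P. H. and Cover, T. M. (1988). Asymptotic optimality and asymptotic equipartition properties of log-optimum investment. *Annals of Probability*, 16(2):876–898.

Bell, R. M. and Cover, T. M. (1980). Competitive optimality of logarithmic investment. *Mathematics of Operations Research*, 5(2):161–166.

Breiman, L. (1961). Optimal gambling systems for favorable games. In *Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability*, vol. 1, pp. 65–78.

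Fedorova, V., Gammerman, A., Nouretdinov, I. and Vovk, V. (2012). Plug-in martingales for testing exchangeability on-line. In *Proceedings of the 29th International Conference on Machine Learning*. arXiv:1204.3251.

Flynn, H., Larsson, M. and Ramdas, A. (2027). Asymptotic (in)consistency of the method of mixtures and Bayesian plug-in betting. arXiv:2612.49406.

Hore, R., Wang, R. and Ramdas, A. (2026). Online monotone density estimation and log-optimal calibration. arXiv:2602.08927.

Kelly, J. L. (1956). A new interpretation of information rate. *Bell System Technical Journal*, 35:917–926.

Kullback, S. (1959). *Information Theory and Statistics*. Wiley, New York.

Larsson, M., Ramdas, A. and Ruf, J. (2025). The numeraire e-variable and reverse information projection. *Annals of Statistics*, 53(3).

Ville, J. (1939). *Étude critique de la notion de collectif*. Gauthier-Villars, Paris.

Vovk, V., Nouretdinov, I. and Gammerman, A. (2003). Testing exchangeability on-line. In *Proceedings of the 20th International Conference on Machine Learning*, pp. 768–775.
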